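# LEARNING FROM MULTIPLE SOURCES THAT SHARE FEW INACCURACIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Baliga, Jain, and Sharma, several inaccurate sources are never more useful than one, because they may all make the same mistakes. The present paper asks what happens when they do not. Suppose that each source contains finitely many inaccuracies, and that any two sources have at most $s$ inaccuracies in common. At best, such sources are as useful as one source with $s$ inaccuracies. How many sources are needed to reach this limit?

For noisy and for incomplete texts the answer is two. For imperfect texts it is shown to be exactly $\binom{2s+2}{s+1}+1$. This number depends neither on the bound $a>s$ on the inaccuracies of each source nor on the number of errors allowed in the final program. When some sources may be entirely arbitrary, the exact threshold is determined for exact identification and for identification with finitely many errors.

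The main tool is a sharp theorem on merging inaccurate copies of a finite set. It strengthens a case of Levenshtein's reconstruction theorem. It also shows that a set of binary strings of radius $d$ has at most $\binom{2d}{d}$ closest strings, which is best possible.

**Key words.** inductive inference, inaccurate data, multiple sources, sequence reconstruction, closest string.

**AMS subject classifications.** 68Q32, 68T05, 05D05.

## 1. Introduction

In identification in the limit [9], a machine reads the graph of a computable function and must converge to a program for it. Inaccurate presentations of the graph have been studied by Schäfer-Richter [15], Osherson, Stob, and Weinstein [13], and Fulk and Jain [8]. A presentation may contain spurious data (a *noisy* text), omit correct data (an *incomplete* text), or do both (an *imperfect* text). Baliga, Jain, and Sharma [2] gave the learner $k$ texts, at least $j$ of which obey a bound on their inaccuracies.

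Consider a scientist who orders a second instrument. The purchase is made in the expectation that the new instrument will not repeat all the faults of the old one. The model of [2] has no place for this expectation. Its sources may be copies of one another, so they never increase learning power [2, Proposition 4.4], and the question studied there is how much power is lost.

We ask how much can be gained if any two acceptable sources share at most $s$ inaccuracies. One can then hope that only the shared inaccuracies matter, so that whatever is learnable from one text with $s$ inaccuracies is learnable from these sources. For spurious data it suffices to intersect two texts, and for missing data to take their union. For a mixture of the two, voting suggests itself, but it fails even with many sources. Fix $s+1\ge3$ data, and let each source be wrong on all but one of them, with the exceptions spread evenly. The majority is then wrong on all $s+1$.

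The hope is nevertheless justified once there are enough sources, and we find the exact number. For $s=0,1,2,3$ it is $3,7,21,71$.

The closest earlier work outside inductive inference concerns sequence reconstruction. Levenshtein [12] showed that $\binom{2s+2}{s+1}+1$ distinct copies of a binary word, each with at most $s+1$ errors, determine the word within any code of minimum distance $2s+1$. In other words, the set of words consistent with the copies has *diameter* at most $2s$. Later work treats list sizes [11] and further conditions for unique reconstruction [16].

We prove that this set has *radius* at most $s$. We also drop the bound on the errors of each copy, and assume only that two copies share at most $s$ errors. The step from diameter to radius is not automatic, since the Helly number of Hamming balls of radius $s$ is $2^{s+1}$ [1]. Our simulation uses it to run the given learner on a single merged text, which avoids combining programs that have different errors.

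The proof uses local search. The move of changing one bit toward a distant string comes from algorithms for the closest string problem by Gramm, Niedermeier, and Rossmanith [10] and by Chen, Ma, and Wang [6]. Fischer and Habib [7] recently analyzed the resulting random walk and obtained running time $4^d$, up to a polynomial factor, for radius $d$. Applied to a walk that is never stopped, their estimate bounds the number of closest strings by a quantity of the same form. Our theorem gives the exact maximum, $\binom{2d}{d}$.

Section 2 fixes notation and Section 3 recalls the background. Section 4 defines the new criteria and discusses the results, which are proved in Section 5.

## 2. Notation

For recursion theory we follow [14]. $N$ is the set of natural numbers. The symbol $*$ means "finite", and $n<*$ for all $n\in N$. We write $|A|$ for the cardinality of $A$, $A\triangle B$ for symmetric difference, and $\langle\cdot,\cdot\rangle$ for a recursive pairing bijection.

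We fix an acceptable programming system $\varphi$. A function is identified with its graph. We write $\varphi_p=^bf$ if $\varphi_p$ is undefined or different from $f$ on at most $b$ inputs. For a finite set $P$ of programs, $\mathbf{Unify}(P)$ is the program that runs the members of $P$ in parallel and returns the first value found [2].

The number of inaccuracies *shared* by $A$ and $B$, regarded as copies of a set $C$, is
$$\mathrm{sh}(C;A,B)=|(C\triangle A)\cap(C\triangle B)|.$$
For finite sets,
$$2\,\mathrm{sh}(C;A,B)=|C\triangle A|+|C\triangle B|-|A\triangle B|. \tag{2.1}$$

The letter $\mathbf X$ ranges over the three kinds of inaccuracy: $\mathbf N$ (noisy), $\mathbf{In}$ (incomplete), and $\mathbf{Im}$ (imperfect). A set $A$ is *of kind* $\mathbf N$ for $C$ if $A\supseteq C$, and of kind $\mathbf{In}$ for $C$ if $A\subseteq C$. Every set is of kind $\mathbf{Im}$ for $C$.

## 3. Preliminaries

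A *text* is an infinite sequence of pairs of natural numbers. The *content* of a sequence is the set of pairs occurring in it. A *learning machine* is a total computable map from finite sequences of pairs to programs.

**Definition 3.1** [5, 8, 13]. Let $a,b\in N\cup\{*\}$.

1. A text with content $L$ is an $\mathbf X^a$-*text* for $f$ if $L$ is of kind $\mathbf X$ for $f$ and $|L\triangle f|\le a$.
2. $\mathbf M$ $\mathbf X^a\mathbf{Ex}^b$-*identifies* $f$ if, on every $\mathbf X^a$-text for $f$, it converges to a program $p$ with $\varphi_p=^bf$.
3. $\mathbf X^a\mathbf{Ex}^b$ is the collection of classes of recursive functions so identified by a single machine. We omit $b$ when it is $0$.

A finite sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ of $\sigma$ with content in $L$. Such a $\sigma$ is also stabilizing on every subset of $L$ that includes $\mathrm{content}(\sigma)$. We use the locking sequence lemma in the following form.

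**Lemma 3.2** [4, 13]. *Suppose that $\mathbf M$ $\mathbf X^s\mathbf{Ex}^b$-identifies $f$, and that $L$ is the content of an $\mathbf X^s$-text for $f$. Then $\mathbf M$ has a stabilizing sequence on $L$, and every such sequence $\sigma$ satisfies $\varphi_{\mathbf M(\sigma)}=^bf$.*

A machine with $k$ streams reads initial segments of $k$ texts. It converges to $p$ if it outputs $p$ whenever all $k$ segments are sufficiently long [2].

Such a machine can perform the following standard *search in the limit*. Let a property of finite objects $w$ have the form $(\exists u)(\forall v)Q(w,u,v)$, where $Q$ is uniformly decidable from the texts. When the shortest segment has length $n$, the machine selects the least $\langle w,u\rangle\le n$, if any, that is not refuted within $n$ steps using the first $n$ entries of each text. If some object has the property, the selection converges to one that has it.

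## 4. Multiple Texts with Few Shared Inaccuracies

Throughout, $k\ge j>k/2$ and $s\in N$, while $a,b\in N\cup\{*\}$ and $a\ge s$.

**Definition 4.1.**

1. Let $T_1,\dots,T_k$ be texts with contents $L_1,\dots,L_k$. A set $J$ of $j$ indices is *acceptable* for $f$ if $T_i$ is an $\mathbf X^a$-text for $f$ for each $i\in J$, and $\mathrm{sh}(f;L_i,L_l)\le s$ for all distinct $i,l\in J$.
2. $\mathbf M$ $\mathbf{Mul}^j_k\mathbf X^{a,s}\mathbf{Ex}^b$-*identifies* $f$ if it converges to a program $p$ with $\varphi_p=^bf$ on all $k$-tuples of texts that have an acceptable set for $f$.
3. $\mathbf{Mul}^j_k\mathbf X^{a,s}\mathbf{Ex}^b$ is the corresponding collection of classes.

For $a=s$ the condition on sharing is automatic, and we recover the criterion of [2].

**Proposition 4.2.** $\mathbf X^a\mathbf{Ex}^b\subseteq\mathbf{Mul}^k_k\mathbf X^{a,s}\mathbf{Ex}^b$, *and* $\mathbf{Mul}^j_k\mathbf X^{a,s}\mathbf{Ex}^b\subseteq\mathbf X^s\mathbf{Ex}^b$.

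*Proof.* For the first inclusion, read only the first text. For the second, make $k$ copies of the given text. □

Our question is when the second inclusion is an equality. Put
$$K_{\mathbf N}(s)=K_{\mathbf{In}}(s)=1,\qquad K_{\mathbf{Im}}(s)=\binom{2s+2}{s+1}.$$

**Theorem 4.3.** *Let $a>s$.*

1. *For every $b\in N\cup\{*\}$,*
$$\mathbf{Mul}^k_k\mathbf X^{a,s}\mathbf{Ex}^b=\mathbf X^s\mathbf{Ex}^b\iff k>K_{\mathbf X}(s).$$
2. *For $b\in\{0,*\}$,*
$$\mathbf{Mul}^j_k\mathbf X^{a,s}\mathbf{Ex}^b=\mathbf X^s\mathbf{Ex}^b\iff 2j-k>K_{\mathbf X}(s).$$

Comparing $k=1$ with large $k$ in Part (1) shows that multiple sources now strictly increase learning power. Above the threshold, the quality of the individual sources is irrelevant, since $a=*$ is allowed. At or below it, one extra inaccuracy per source causes a loss that no allowance of finitely many errors in the final program repairs.

Section 5.1 proves the merging theorem. Section 5.2 derives the equalities (Theorems 5.6 and 5.7), and Section 5.3 proves the converses (Theorem 5.8).

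## 5. Results

### 5.1. Merging Inaccurate Sets

Let $A_1,\dots,A_k$ be subsets of a finite set $D$, and let $t\in N$. A *$t$-candidate* for these sets is a pair $(C,r)$, with $C\subseteq D$ and $r\in\{0,\dots,s\}$, such that
$$\mathrm{sh}(C;A_i,A_l)\le r$$
for all distinct $i,l$ in some set of at least $k-t$ indices. This set of indices may depend on the candidate. We write $K$ for $K_{\mathbf{Im}}(s)$.

**Theorem 5.1.** *If $k>(t+1)(K+\frac12)$, then there is a set $Z\subseteq D$ such that $|Z\triangle C|\le r$ for every $t$-candidate $(C,r)$.*

For $t=0$ the hypothesis is just $k>K$. We give two corollaries before the proof.

**Corollary 5.2.** *If $k>K_{\mathbf X}(s)$, then there is a set $Z\subseteq D$ with the following property. Whenever $(C,r)$ is a $0$-candidate and every $A_i$ is of kind $\mathbf X$ for $C$, the set $Z$ is of kind $\mathbf X$ for $C$ and $|Z\triangle C|\le r$.*

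*Proof.* For $\mathbf N$ take $A_1\cap A_2$, for $\mathbf{In}$ take $A_1\cup A_2$, and for $\mathbf{Im}$ use Theorem 5.1. □

The *radius* of a nonempty set of binary strings of equal length is the least $d$ such that some string is within Hamming distance $d$ of all of them. Each such string is a *closest string*.

**Corollary 5.3.** *A set of binary strings of radius $d$ has at most $\binom{2d}{d}$ closest strings. The set $\{0^{2d},1^{2d}\}$ attains this bound.*

*Proof.* The case $d=0$ and the example are immediate. Let $s=d-1\ge0$, identify strings with sets, and let $A_1,\dots,A_k$ be the closest strings. For each given string $C$, the sets $C\triangle A_i$ are distinct and have at most $d$ elements. Hence $(C,d-1)$ is a $0$-candidate. If $k>\binom{2d}{d}$, Theorem 5.1 would make the radius at most $d-1$. □

The proof of Theorem 5.1 minimizes a potential, which we now construct. Let $n=s+1$. Put $\delta_p=1/n^2$ for $p\ge n-1$, and define the earlier terms by
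$$p^2\delta_{p-1}-(n-p)^2\delta_p=1\qquad(1\le p\le n). \tag{5.1}$$
For $p>n$ the left side of (5.1) equals $(2p-n)/n$, which exceeds $1$.

The positive sequence $(\delta_p)$ is nonincreasing. Indeed, if $1\le p<n$ and $\delta_p\ge\delta_{p+1}$, then
$$\delta_{p-1}=\frac{1+(n-p)^2\delta_p}{p^2}\ge\frac{1+(n-p-1)^2\delta_{p+1}}{(p+1)^2}=\delta_p .$$
Now multiply (5.1) by $\binom np^2$ and sum over $p$. Since $(n-p)\binom np=(p+1)\binom n{p+1}$, the sum telescopes to
$$n^2\delta_0=\sum_{p=1}^n\binom np^2=K-1. \tag{5.2}$$

For $p\ge0$ define
$$E_p=\sum_{q<p}\delta_q,\qquad O_p=E_p+\frac{n-p}{n+1}\,\delta_p .$$
For $p\ge1$ let $\gamma_p=O_p-O_{p-1}$. Then
$$(n+1)\gamma_p=p\,\delta_{p-1}+(n-p)\,\delta_p. \tag{5.3}$$
The right side lies between $n\delta_p$ and $n\delta_{p-1}$; for $p\ge n$ these three numbers coincide. So $(\gamma_p)$ is positive and nonincreasing. Thus both $(E_p)$ and $(O_p)$ are increasing and concave.

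Finally, let $\eta=E_n/(n+1)$, and define $h$ on the integers by
$$h(v)=\begin{cases}E_p,&\text{if }v=2p\ge0;\\ O_p,&\text{if }v=2p+1>0;\\ 0,&\text{if $v$ is negative and even};\\ \eta,&\text{if $v$ is negative and odd}.\end{cases}$$
The values of $h$ are nonnegative rationals with a common denominator.

**Lemma 5.4.**

1. *If $v$ is odd and $0\le m\le n$, then*
$$m\,h(v-1)+(n-m)\,h(v+1)+h(2m)\le(n+1)\,h(v).$$
2. *If $v$ is even and $0\le m\le n-1$, then*
$$\Phi=(n+1)\bigl[m\,h(v-1)+(n-1-m)\,h(v+1)+h(2m+1)-n\,h(v)\bigr]$$
*is at most $-1$ when $v>0$, and at most $K-\frac12$ when $v\le0$.*

*Proof.* (1) For $v<0$ the left side is $E_m\le E_n=(n+1)\eta$. For $v=2p+1>0$, concavity gives $E_m\le E_p+(m-p)\delta_p$. The left side is then at most $(n+1)E_p+(n-p)\delta_p=(n+1)O_p$.

(2) First let $v=2p>0$. Concavity gives $O_m\le O_p+(m-p)\gamma_p$. By (5.3),
$$\Phi\le(n+1)(nO_p-p\gamma_p-nE_p)=(n-p)^2\delta_p-p^2\delta_{p-1}\le-1 .$$

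Now let $v\le0$. Put $q=m$ if $v=0$, and $q=n-1$ otherwise. Since $m\le q$, we have $O_m\le O_0+q\gamma_1$. Also $E_n\le\delta_0+(n-1)\delta_1$. By (5.2) and (5.3),
$$\begin{aligned}\Phi&=(n+1)\bigl[q\eta+(n-1-q)O_0+O_m\bigr]\\&\le(n+1)\bigl[nO_0+q(\eta+\gamma_1-O_0)\bigr]\\&\le K-1+q\bigl[2(n-1)\delta_1-(n-2)\delta_0\bigr].\end{aligned}$$
If $n=1$, then $q=0$. If $n=2$, then $q\le1$ and the last bracket equals $\frac12$. If $n\ge3$, the bracket is negative, because $\delta_0=1+(n-1)^2\delta_1$. □

*Proof of Theorem 5.1.* Suppose by way of contradiction that

(†) for every $Z\subseteq D$ there is a $t$-candidate $(C,r)$ with $|Z\triangle C|\ge r+1$.

A *state* is a pair $(Z,v)$, where $Z\subseteq D$ and $v=(v_1,\dots,v_k)$ is a vector of integers of equal parity, such that
$$v_i+v_l\ge2+2\,\mathrm{sh}(Z;A_i,A_l) \tag{5.4}$$
for all distinct $i,l$ in some set of at least $k-t$ indices. The state is *even* or *odd* according to that parity. By (5.4), at most $t+1$ of the $v_i$ are nonpositive.

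Every $t$-candidate $(C,r)$ gives a state $(C,(r+1,\dots,r+1))$, so states exist. Two operations take states to states.

- *Raising* adds $1$ to every $v_i$.
- *Toggling* $x\in D$ replaces $Z$ by $Z\triangle\{x\}$, and changes each $v_i$ by the resulting change in $|Z\triangle A_i|$. By (2.1), the two sides of (5.4) change equally.

We associate with each state $(Z,v)$ a list of *successors*. Choose $(C,r)$ as in (†). Choose $R\subseteq Z\triangle C$ with $|R|=r+1$ if the state is odd, and $|R|=r$ if it is even. The successors are:

(a) for each $x\in R$, the result of toggling $x$ in $(Z,v)$;

(b) $s-r$ copies of the result of raising $(Z,v)$;

(c) the result of toggling all elements of $R$ in $(C,(r+1,\dots,r+1))$.

An odd state has $n+1$ successors, all even. An even state has $n$ successors, all odd.

Let $m_i=|R\cap(Z\triangle A_i)|$. Among the successors in (a) and (b), exactly $m_i$ have $i$th entry $v_i-1$, and the rest have $i$th entry $v_i+1$. On $R$, the sets $Z\triangle A_i$ and $C\triangle A_i$ are complementary. So the $i$th entry of the successor in (c) is
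$$(r+1)+m_i-(|R|-m_i).$$
This equals $2m_i$ if $(Z,v)$ is odd, and $2m_i+1$ if it is even.

Define the *potential* of a state to be $\sum_ih(v_i)$. Its minimum over all states is attained. By Lemma 5.4(1), the average potential of the successors of an odd state does not exceed the potential of that state. Hence the minimum is attained at an even state.

No successor of this even state has smaller potential. Summing Lemma 5.4(2) over its $k$ entries, at most $t+1$ of which are nonpositive, gives
$$0\le(t+1)\left(K-\tfrac12\right)-(k-t-1).$$
Thus $k\le(t+1)(K+\frac12)$, a contradiction. □

### 5.2. When Only Shared Inaccuracies Matter

A learner cannot apply Theorem 5.1 directly to whole texts, because a datum that is absent from a text so far may only be late. Our machines therefore merge the texts on a finite set and use stabilizing sequences outside it.

We fix some notation for this subsection. $\mathbf M$ is a machine that $\mathbf X^s\mathbf{Ex}^b$-identifies $f$. The input texts have contents $L_1,\dots,L_k$, and $J^*$ is an acceptable set for $f$. The set
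$$D_0=\bigcup_{i\in J^*}(L_i\triangle f)$$
is finite. The learner knows neither $J^*$ nor $D_0$.

Given a set $J$ of $j$ indices and a finite set $D$ of pairs, write
$$U=\bigcup_{i\in J}L_i,\qquad A_i=L_i\cap D\quad(i\in J).$$
For $Z\subseteq D$, say that $\sigma$ is *anchored at* $Z$ if $\mathrm{content}(\sigma)\subseteq Z$ and $\sigma$ is stabilizing for $\mathbf M$ on $Z\cup(U-D)$.

Relative to the texts, being anchored is a $\Pi_1$ condition. The statement that a given finite set equals $L_i\cap D$ is a conjunction of a $\Sigma_1$ and a $\Pi_1$ condition. Both may therefore be used in a search in the limit. Note also that $U-D=f-D$ whenever $J=J^*$ and $D\supseteq D_0$.

**Lemma 5.5.** *If $|J\cap J^*|\ge2$, then there is an $r\in\{0,\dots,s\}$ with the following properties.*

1. *$\mathrm{sh}(f\cap D;A_i,A_l)\le r$ for all distinct $i,l\in J\cap J^*$.*
2. *If $Z\subseteq D$ is of kind $\mathbf X$ for $f\cap D$, if $|Z\triangle(f\cap D)|\le r$, and if $\sigma$ is anchored at $Z$, then $\varphi_{\mathbf M(\sigma)}=^bf$.*

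*Proof.* Let $H=f-(U\cup D)$. The elements of $H$ lie outside $D$ and are missing from every text indexed by $J$. Hence $|H|\le s$, and (1) holds with $r=s-|H|$.

For (2), let $L=Z\cup((f\cap U)-D)$. Then
$$L\triangle f=(Z\triangle(f\cap D))\cup H,$$
which has at most $s$ elements. Also, $L$ is of kind $\mathbf X$ for $f$; when $\mathbf X=\mathbf N$, this uses the fact that $H$ is empty. Since $\mathrm{content}(\sigma)\subseteq L\subseteq Z\cup(U-D)$, the sequence $\sigma$ is stabilizing on $L$. Now apply Lemma 3.2. □

**Theorem 5.6.** *Let $b\in N\cup\{*\}$.*

1. *If $k>K_{\mathbf X}(s)$, then $\mathbf{Mul}^k_k\mathbf X^{a,s}\mathbf{Ex}^b=\mathbf X^s\mathbf{Ex}^b$.*
2. *If $j>(k-j+1)(K_{\mathbf{Im}}(s)+\frac12)$, then $\mathbf{Mul}^j_k\mathbf{Im}^{a,s}\mathbf{Ex}^b=\mathbf{Im}^s\mathbf{Ex}^b$.*

*Proof.* By Proposition 4.2 it suffices to simulate $\mathbf M$. For noisy texts in Part (1), feed it an enumeration of $L_1\cap L_2$. For incomplete texts, use $L_1\cup L_2$. For imperfect texts, Part (1) is the case $j=k$ of Part (2), which we now prove.

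Let $t=k-j$. The hypothesis implies $j-t\ge2$. The new machine searches in the limit for $J$, $D$, the sets $A_i$ $(i\in J)$, a set $Z\subseteq D$, and a sequence $\sigma$ such that

(i) $|Z\triangle C|\le r$ for every $t$-candidate $(C,r)$ for the $j$ sets $A_i$;

(ii) $\sigma$ is anchored at $Z$.

It outputs $\mathbf M(\sigma)$. Condition (i) is decidable from the finite sets involved.

*Every solution gives a correct program.* We have $|J\cap J^*|\ge j-t$. For the number $r$ of Lemma 5.5, the pair $(f\cap D,r)$ is therefore a $t$-candidate. By (i), (ii), and Lemma 5.5(2), $\varphi_{\mathbf M(\sigma)}=^bf$.

*A solution exists.* Take $J=J^*$. Apply Theorem 5.1 to the $j$ sets $L_i\cap D_0$, obtaining $Z_0\subseteq D_0$. Since $(f\cap D_0,s)$ is a $t$-candidate for these sets, $L=Z_0\cup(f-D_0)$ satisfies $|L\triangle f|\le s$. Let $\sigma$ be stabilizing on $L$, and put
$$F=\mathrm{content}(\sigma)-D_0,\qquad D=D_0\cup F,\qquad Z=Z_0\cup F.$$
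Then $\mathrm{content}(\sigma)\subseteq Z$ and $Z\cup(U-D)=L$, so (ii) holds.

To check (i), let $(C,r)$ be a $t$-candidate on $D$, and let $q=|F-C|$. Every $A_i$ includes $F$, so $(C\cap D_0,r-q)$ is a $t$-candidate on $D_0$. Hence $|Z\triangle C|=|Z_0\triangle(C\cap D_0)|+q\le r$. □

For $b\in\{0,*\}$, several programs can be combined without loss, as in [2, Theorems 5.2 and 5.3]. The learner may then try many merged texts at once, which gives the optimal tolerance of arbitrary sources.

**Theorem 5.7.** *Let $b\in\{0,*\}$. If $2j-k>K_{\mathbf X}(s)$, then $\mathbf{Mul}^j_k\mathbf X^{a,s}\mathbf{Ex}^b=\mathbf X^s\mathbf{Ex}^b$.*

*Proof.* Again it suffices to simulate $\mathbf M$. The new machine searches in the limit for $J$, $D$, the sets $A_i$ $(i\in J)$, a set $C\subseteq D$, finitely many sequences $\sigma_Z$, and a number $u$ such that

(i) $(C,s)$ is a $0$-candidate for the sets $A_i$, each of which is of kind $\mathbf X$ for $C$;

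(ii) for each $Z\subseteq D$ of kind $\mathbf X$ for $C$ with $|Z\triangle C|\le s$, the sequence $\sigma_Z$ is anchored at $Z$;

(iii) for the set $P$ of the programs $\mathbf M(\sigma_Z)$, there are at most $u$ inputs on which two members of $P$ halt with different values, and $u=0$ if $b=0$.

It outputs $\mathbf{Unify}(P)$. Condition (iii) is $\Pi_1$.

*Every solution gives a correct program.* We have $|J\cap J^*|\ge2j-k>K_{\mathbf X}(s)$. Let $r$ be given by Lemma 5.5. Apply Corollary 5.2 to the sets $A_i$ with $i\in J\cap J^*$. The resulting set $Z$ serves for both $(C,s)$ and $(f\cap D,r)$. The first fact shows that $Z$ occurs in (ii). The second, with Lemma 5.5(2), gives $\varphi_{\mathbf M(\sigma_Z)}=^bf$. By (iii), $\varphi_{\mathbf{Unify}(P)}=^bf$.

*A solution exists.* Let $\mathcal L$ consist of all $L\subseteq f\cup D_0$ that are of kind $\mathbf X$ for $f$ and satisfy $|L\triangle f|\le s$. This family may be infinite. We claim that some finite set $\Sigma$ of sequences contains a stabilizing sequence for each of its members.

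For each $L\in\mathcal L$ fix a stabilizing sequence $\tau_L$. Define
$$\mathcal L_0=\{L\in\mathcal L\mid f\subseteq L\},$$
$$\mathcal L_{q+1}=\mathcal L\cap\{L-\{x\}\mid L\in\mathcal L_q,\ x\in f\cap\mathrm{content}(\tau_L)\}.$$
Each $\mathcal L_q$ is finite. Its members omit exactly $q$ elements of $f$, so it is empty for $q>s$. Let $\Sigma$ consist of the $\tau_L$ with $L\in\bigcup_q\mathcal L_q$.

Given $L\in\mathcal L$, take the largest $q$ for which some $L'\in\mathcal L_q$ satisfies $L\subseteq L'\subseteq L\cup f$. Such a $q$ exists, since $L\cup f\in\mathcal L_0$. If $\tau_{L'}$ contained a pair $x\notin L$, then $L'-\{x\}$ would belong to $\mathcal L_{q+1}$ and lie between $L$ and $L\cup f$, contrary to the choice of $q$. Hence $\tau_{L'}$ is stabilizing on $L$, which proves the claim.

Now take
$$J=J^*,\qquad D=D_0\cup\bigcup_{\tau\in\Sigma}\mathrm{content}(\tau),\qquad C=f\cap D.$$
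Then (i) holds. For each $Z$ in (ii), the set $Z\cup(U-D)=Z\cup(f-D)$ belongs to $\mathcal L$. Choose $\sigma_Z\in\Sigma$ stabilizing on it. The content of $\sigma_Z$ lies in $D$, and hence in $Z$, so (ii) holds. By Lemma 3.2, every $p\in P$ satisfies $\varphi_p=^bf$. Thus (iii) holds for a suitable $u$. □

### 5.3. When Unshared Inaccuracies Are Restrictive

The converse uses the coding and cylindrification technique of [2, 8], together with the two classes of the nonunion theorem [3, 4]. A short code tells the learner which of the two classes is involved. The code survives $s$ inaccuracies in one text, but too few sources can conceal it.

**Theorem 5.8.** *If $2j-k\le K_{\mathbf X}(s)$, then $\mathbf{Im}^s\mathbf{Ex}-\mathbf{Mul}^j_k\mathbf X^{s+1,s}\mathbf{Ex}^*\ne\emptyset$.*

*Proof.* Let $\mathcal S_0$ be the class of recursive $g$ with $\varphi_{g(0)}=g$. Let $\mathcal S_1$ be the class of functions that are $0$ almost everywhere. Each is exactly identifiable from accurate data. For $c\in\{0,1\}$ define
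$$f_{c,g}(x)=c\quad(x\le s),\qquad f_{c,g}(s+1+\langle x,y\rangle)=g(x).$$
Let $\mathcal C=\{f_{c,g}\mid c\in\{0,1\},\ g\in\mathcal S_c\}$. Put $P_c=\{(x,c)\mid x\le s\}$ and $W=P_0\cup P_1$.

We first show that $\mathcal C\in\mathbf{Im}^s\mathbf{Ex}$. Consider an $\mathbf{Im}^s$-text for $f_{c,g}$. The part of its content in $W$ differs from $P_c$ in at most $s$ elements, and from $P_{1-c}$ in at least $s+2$. So $c$ can be found in the limit. Moreover, $g(x)$ is the only value $z$ for which $(s+1+\langle x,y\rangle,z)$ appears for $s+1$ different $y$. Thus $g$ is computable from the text, and the learner for $\mathcal S_c$ yields in the limit a program for $g$, and hence one for $f_{c,g}$.

Suppose now that some machine $\mathbf{Mul}^j_k\mathbf X^{s+1,s}\mathbf{Ex}^*$-identifies $\mathcal C$. Choose sets $B_1,\dots,B_k\subseteq W$, of which $k-j$ equal $P_0$ and $k-j$ equal $P_1$. The other $2j-k$ sets, called *ambiguous*, are as follows.

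- For $\mathbf N$, the one ambiguous set is $W$.
- For $\mathbf{In}$, the one ambiguous set is $\emptyset$.
- For $\mathbf{Im}$, they are the sets $P_0\triangle Y$ for $2j-k$ different $(s+1)$-element subsets $Y$ of $W$.

The hypothesis makes these choices possible. Since $P_1\triangle(P_0\triangle Y)=W-Y$, the ambiguous sets differ from either $P_c$ in distinct sets of exactly $s+1$ elements. So any two of them share at most $s$ inaccuracies.

Given $g$, let $T_i$ list $B_i$, followed by the pairs $(x,f_{c,g}(x))$ for $x>s$ in order. These texts do not depend on $c$. For either $c$, the ambiguous texts and the $k-j$ accurate texts form an acceptable set for $f_{c,g}$.

Run the supposed machine on these texts, and replace each conjecture $p$ by a program for $x\mapsto\varphi_p(s+1+\langle x,0\rangle)$. This gives a machine $\mathbf M'$ that reads $g(0),g(1),\dots$ and converges to a program for a finite variant of $g$, for every $g\in\mathcal S_0\cup\mathcal S_1$.

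By the recursion theorem, define $\varphi_e$ in stages, beginning with $\varphi_e(0)=e$. Let $\alpha$ be the sequence of values defined before the current stage. Search for an extension $\beta$ of $\alpha$ by zeros, and an input $x$ beyond the domain of $\beta$, such that $\varphi_{\mathbf M'(\beta)}(x)=0$. The search succeeds, because $\mathbf M'$ identifies $\alpha000\cdots$. Extend $\varphi_e$ to agree with $\beta$, to be $0$ on the remaining inputs below $x$, and to be $1$ at $x$.

Then $\varphi_e\in\mathcal S_0$. The final program of $\mathbf M'$ on $\varphi_e$ equals $\mathbf M'(\beta)$ at all but finitely many stages, and each such stage gives it a new error. This is a contradiction. □

*Proof of Theorem 4.3.* Sufficiency is given by Theorems 5.6(1) and 5.7. For $a>s$ we have
$$\mathbf{Im}^s\mathbf{Ex}\subseteq\mathbf X^s\mathbf{Ex}^b\quad\text{and}\quad\mathbf{Mul}^j_k\mathbf X^{a,s}\mathbf{Ex}^b\subseteq\mathbf{Mul}^j_k\mathbf X^{s+1,s}\mathbf{Ex}^*,$$
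so necessity follows from Theorem 5.8. □

## 6. Conclusion

Multiple sources help a learner once their common inaccuracies are limited, and with enough sources only that limit matters. Two sources suffice for spurious data alone or for missing data alone. For a mixture, the number required is exactly $\binom{2s+2}{s+1}+1$. For exact identification, and for identification with finitely many errors, each arbitrary source must be offset by exactly one more acceptable source.

One case is not settled here. When arbitrary sources are present and the error bound $b$ is a positive integer, we do not know the exact threshold. For imperfect texts, Theorem 5.8 shows that $2j-k>K_{\mathbf{Im}}(s)$ is necessary, and Theorem 5.6 shows that $j>(k-j+1)(K_{\mathbf{Im}}(s)+\frac12)$ is sufficient. It would also be interesting to find the threshold when the limit of $s$ shared inaccuracies is imposed only on larger groups of sources.

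## References

[1] N. Alon, Z. Jin, and B. Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

[2] G. Baliga, S. Jain, and A. Sharma. Learning from multiple sources of inaccurate data. *SIAM Journal on Computing*, 26:961–990, 1997.

[3] J. M. Barzdin. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, Latvian State University, 210:82–88, 1974. In Russian.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[6] Z.-Z. Chen, B. Ma, and L. Wang. Randomized fixed-parameter algorithms for the closest string problem. *Algorithmica*, 74:466–484, 2016.

[7] N. Fischer and M. Habib. An optimal algorithm for binary closest string. arXiv:2605.31417, 2026.

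[8] M. Fulk and S. Jain. Learning in the presence of inaccurate information. *Theoretical Computer Science*, 161:235–261, 1996.

[9] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[10] J. Gramm, R. Niedermeier, and P. Rossmanith. Fixed-parameter algorithms for Closest String and related problems. *Algorithmica*, 37:25–42, 2003.

[11] V. Junnila, T. Laihonen, and T. Lehtilä. The Levenshtein's sequence reconstruction problem and the length of the list. arXiv:2211.08812, 2022.

[12] V. I. Levenshtein. Efficient reconstruction of sequences. *IEEE Transactions on Information Theory*, 47:2–22, 2001.

[13] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn*. MIT Press, 1986.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[15] G. Schäfer-Richter. Some results in the theory of effective program synthesis: learning by defective information. *Lecture Notes in Computer Science*, 215:219–225, 1986.

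[16] C. Wang, E. Yaakobi, and Y. Zhang. Sequence reconstruction for substitution channel: new sufficient conditions and algorithms. arXiv:2606.05454, 2026.
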